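# A Change of Variables for Analyzing VB Factorizations in Sparse and Low-Rank Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational Bayesian (VB) methods for sparse and low-rank estimation are usually built on a Gaussian scale mixture prior or on a product of two Gaussian factors. Wipf (2016) compared the two by eliminating variables from their objectives, and his central result is a closed form for the bilinear objective under a flat prior. We prove this result by one substitution followed by Bayes' rule. Once one random factor is rescaled to have mean one, the bilinear objective is the free energy of Bayesian ridge regression plus a log-ratio of determinants. Its minimum can then be read off without matrix derivatives, the Woodbury identity or the determinant lemma. The argument gives an exact identity that holds before any minimization, and a similar rescaling gives the log-determinant limit for matrix recovery. We prove all six propositions of the original paper, correcting the printed statements where necessary.

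## 1. INTRODUCTION

Many structured estimation problems begin with the observation model

$$y=\Phi x+e,\qquad e\sim\mathcal N(0,\lambda I),\tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ and $\lambda>0$ are known, and $x$ is a sparse vector or a vectorized low-rank matrix. VB replaces the posterior by a factorized distribution $q$ that minimizes the free energy $\mathrm E_q\log(q/p)$, where $p$ is the joint density of the data and the latent variables (Bishop, 2006). By the *cost* we mean twice the free energy, less terms that do not involve $q$.

Two constructions are common. *VB-GSM* gives $x$ a Gaussian prior with random precisions, and separates $x$ from these precisions in $q$ (Bishop & Tipping, 2000). *VB-BG* writes the unknown as an entrywise product $a\odot b$ or a matrix product $AB^\top$, and separates the two Gaussian factors (Lim & Teh, 2007).

Wipf (2016) showed that the flat-prior VB-BG cost for sparse estimation reduces to an explicit function of one matrix $W$ (his Proposition 2.2). We take this to be his main theorem, since his conclusions about orthogonal and correlated designs follow from it. He labels no result as the main one, so we prove the other five propositions as well and keep their numbering. His equations are cited as (W15), (W16), and so on.

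Our starting point is a symmetry. Multiplying $a$ entrywise by a fixed vector and dividing $b$ by the same vector changes neither their product nor their total entropy. Under a flat prior we may therefore give $b$ mean one. It then acts as multiplicative noise on the other factor, and averaging over that noise leaves a ridge penalty.

The ingredients are known. The matrix $W$ and the reduced objectives are due to Wipf (2016). Nakajima & Sugiyama (2011) traced the regularizing effect of flat-prior VB to the non-identifiability of the factors. Srivastava et al. (2014), among others, observed that independent multiplicative noise in linear regression yields a ridge penalty. Molchanov et al. (2017) and Kharitonov et al. (2018) related such noise to automatic relevance determination. What we add is to rescale the random factors before expanding or optimizing anything. This has the following consequences:

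- In Section 2, both sparse estimation costs become instances of one textbook identity. This gives the main theorem together with its exact remainder.
- In Section 3, the log-determinant penalty for matrix recovery appears as the Jacobian of the rescaling, with an $O(\lambda)$ error.
- In Section 4, a two-dimensional example shows why one of the printed statements must be qualified.

All proofs are in the Appendix. Throughout, covariances are positive definite and $|\cdot|$ applied to a matrix is its determinant.

## 2. CASE I: SPARSE ESTIMATION

Write $G=\Phi^\top\Phi$. We assume that the columns $\phi_i$ of $\Phi$ are nonzero, since otherwise the inverse in (W16) does not exist.

Our reference model is (1) with the ridge prior $x\sim\mathcal N(0,K^{-1})$, where $K\succ0$. Here $y$ is a centered Gaussian vector with covariance $S_K=\lambda I+\Phi K^{-1}\Phi^\top$. The posterior $p_K(x|y)$ is Gaussian, with

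$$\text{mean }\;K^{-1}\Phi^\top S_K^{-1}y\quad\text{and covariance }\;(\lambda^{-1}G+K)^{-1}.\tag{2}$$

For $q=\mathcal N(\bar x,\Sigma_x)$, define

$$\begin{aligned}
\mathcal M(K)&=y^\top S_K^{-1}y+\log|S_K|,\\
\mathcal R(q;K)&=\mathrm E_q\!\left[\tfrac1\lambda\|y-\Phi x\|_2^2+x^\top Kx\right]-\log|\Sigma_x|-\log|K|.
\end{aligned}$$

The usual decomposition of a free energy into evidence and divergence (Bishop, 2006), which we rederive in the Appendix, reads

$$\mathcal R(q;K)=\mathcal M(K)+2\,\mathrm{KL}\big[q\,\|\,p_K(\cdot|y)\big]+m-n\log\lambda.\tag{3}$$

### 2.1. Gaussian Scale Mixture Factorization

Let $x_i|\gamma_i\sim\mathcal N(0,\gamma_i^{-1})$ and $p(\gamma_i)\propto\gamma_i^{c-1}e^{-d\gamma_i}$ independently, with $c,d\ge0$. When one factor of $q(x)q(\gamma)$ is fixed, the best choice of the other is proportional to $\exp\mathrm E\log p(y,x,\gamma)$, the average being over the fixed factor (Bishop, 2006, Section 10.1.1). Nothing is lost, then, by taking $q(x)=\mathcal N(\bar x,\Sigma_x)$ and taking $q(\gamma)$ to be a product of Gamma laws with shape $c+\frac12$ and means $\bar\gamma_i$.

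**Proposition 2.1.** *Up to an additive constant, the minimum of the VB-GSM cost over $\bar x$ and $\Sigma_x$ is*

$$\mathcal L(\bar\gamma)=\mathcal M(\mathrm{diag}[\bar\gamma])+2\sum_i(d\bar\gamma_i-c\log\bar\gamma_i).\tag{4}$$

*It is attained at (2) with $K=\mathrm{diag}[\bar\gamma]$. Any minimizer of (4) thus yields a minimizer of the free energy.*

The covariance printed in (W14) has $\lambda$ where $\lambda^{-1}$ is needed.

### 2.2. Bilinear Gaussian Factorization

Now give $a$ and $b$ centered Gaussian priors with precision $\alpha I$. Under $q$ they are independent, with laws $\mathcal N(\bar a,\Sigma_a)$ and $\mathcal N(\bar b,\Sigma_b)$, and the cost is

$$\mathcal L_\alpha=\tfrac1\lambda\mathrm E\|y-\Phi(a\odot b)\|_2^2+\alpha\,\mathrm E\big[\|a\|_2^2+\|b\|_2^2\big]-\log|\Sigma_a|-\log|\Sigma_b|.\tag{5}$$

This is (W15) with the expectations left unexpanded.

**Non-Informative Limit:** As $\alpha\to0$, the cost tends to $\mathcal L_0$. Suppose $\bar B=\mathrm{diag}[\bar b]$ is invertible, as Wipf's definition of $W$ requires, and put

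$$\bar x=\bar B\bar a,\qquad\Sigma_x=\bar B\Sigma_a\bar B,\qquad W=\tfrac1\lambda\bar B^{-1}\Sigma_b\bar B^{-1}.$$

**Proposition 2.2 (main theorem).** *The matrix $K=W\odot G$ is positive definite. With*

$$\mathcal L(W)=\mathcal M(W\odot G)+\log\frac{|W\odot G|}{|W|},\tag{6}$$

*we have the identity*

$$\mathcal L_0=\mathcal L(W)+2\,\mathrm{KL}\big[\mathcal N(\bar x,\Sigma_x)\,\|\,p_K(\cdot|y)\big]+m-(m+n)\log\lambda.\tag{7}$$

*In particular, for fixed $\bar b$ and $\Sigma_b$,*

$$\min_{\bar x,\Sigma_a}\mathcal L_0=\mathcal L(W)+m-(m+n)\log\lambda,$$

*and the minimizing $\bar x$ and $\Sigma_x$ are given by (2).*

The last assertion is Wipf's, with two misprints corrected: his statement has $\alpha\to\infty$ for $\alpha\to0$, and the first term of (W16) lacks an inverse. Both methods therefore evaluate the same function $\mathcal M$. VB-GSM does so at a diagonal precision, while VB-BG does so at $W\odot G$ and pays one extra term. The next two results follow by inspecting $W\odot G$.

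**Proposition 2.3.** *Let $c=d=0$. In each of the following cases, minimizing (6) is equivalent to minimizing (4).*

*(i) If $W$ is restricted to be diagonal, then $\mathcal L(W)=\mathcal L(\bar\gamma)+\sum_i\log G_{ii}$, where $\bar\gamma_i=W_{ii}G_{ii}$.*

*(ii) If $G=I$, then $\mathcal L(W)\ge\mathcal L(\bar\gamma)$, where $\bar\gamma_i=W_{ii}$, with equality exactly when $W$ is diagonal.*

To study correlated designs, suppose $\Phi$ has full row rank, so that $\mathcal M$ is defined at $\lambda=0$. Call this function $\mathcal M_0$. For invertible $\Psi$, let $\mathcal L(W;\Psi)$ be (6) at $\lambda=0$ with $(y,\Phi)$ replaced by $(\Psi y,\Psi\Phi)$.

**Proposition 2.4.** *This replacement changes the noiseless VB-GSM cost only by the constant $\log|\Psi\Psi^\top|$, whereas $\mathcal L(W;\Psi)$ is not in general invariant up to constants. If $D=\|u\|_2\,\mathrm{diag}[\Phi^\top v]$ is invertible, then*

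$$\lim_{\Psi\to uv^\top}\Big(\mathcal L(W;\Psi)-\log|\Psi\Psi^\top|\Big)=\mathcal M_0(DWD)+\log|D^2|.\tag{8}$$

The map $W\mapsto DWD$ is a bijection of the positive definite cone, and (8) is (W18) in the variable $DWD$. So in the limit VB-BG minimizes $\mathcal M_0$ over all precisions, with no preference for diagonal ones. The printed statement omits both $D$ and its invertibility. Section 4 shows that neither can be dropped.

**Strongly Informative Limit:** At the other extreme, the prior on the means is the only penalty that survives.

**Proposition 2.5.** *Fix $\bar x$. Let $\lambda\to0$ and $\lambda\alpha\to C>0$, and allow $\Sigma_b$ to vary with $\lambda$. Then*

$$\inf_{\Sigma_a,\;\bar a\odot\bar b=\bar x}\lambda\mathcal L_\alpha\;\longrightarrow\;\|y-\Phi\bar x\|_2^2+2C\|\bar x\|_1\tag{9}$$

*if and only if $\Sigma_b\to0$ and $\lambda\log|\Sigma_b|\to0$. The limit (9) also holds when the infimum includes $\Sigma_b$.*

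The factor $\lambda$ and the condition on $\Sigma_b$ do not appear in (W19). The condition holds for $\Sigma_b=\lambda S$ with any fixed $S\succ0$, and in this sense the limit does not depend on $\Sigma_b$.

## 3. CASE II: MATRIX RECOVERY FROM AFFINE MEASUREMENTS

Let $x=\mathrm{vec}[X]$ and $X=AB^\top$, with $A,B\in\mathbb R^{p\times p}$. Under $q$, the rows of $A$ and $B$ are independent Gaussian vectors with covariances $\Sigma_{A_i}$ and $\Sigma_{B_j}$. Write $\bar A,\bar B$ for the means and $\bar X=\bar A\bar B^\top$. In the non-informative limit, the cost (W25) is

$$\mathcal L_0=\tfrac1\lambda\mathrm E\|y-\Phi\,\mathrm{vec}[AB^\top]\|_2^2-\sum_i\log|\Sigma_{A_i}|-\sum_j\log|\Sigma_{B_j}|.\tag{10}$$

Let $G_i$ be the Gram matrix of the $p$ columns of $\Phi$ that multiply row $i$ of $X$. Define $H_j$ likewise for column $j$.

**Proposition 3.1.** *Suppose that $\bar A$, $\bar B$ and all $G_i,H_j$ are invertible. Put $\kappa=2p^2+\sum_i\log|G_i|+\sum_j\log|H_j|$. For fixed $\bar A$ and $\bar B$, as $\lambda\to0$,*

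$$\inf_{\{\Sigma_{A_i}\},\{\Sigma_{B_j}\}}\mathcal L_0=\tfrac1\lambda\|y-\Phi\,\mathrm{vec}[\bar X]\|_2^2+p\log|\bar X\bar X^\top|+\kappa-2p^2\log\lambda+O(\lambda).\tag{11}$$

*Hence, after subtracting $\kappa-2p^2\log\lambda$ and dividing by $p$, the limit is $\log|\bar A\bar A^\top|+\log|\bar B\bar B^\top|$ if $y=\Phi\,\mathrm{vec}[\bar X]$, and $+\infty$ otherwise.*

This is (W26) with its constants made explicit. The proof measures the fluctuation of each factor by its effect on $X$, and the penalty is the resulting change in entropy.

## 4. AN ILLUSTRATIVE EXAMPLE

Take $\Phi=I_2$ and $y=(1,1)^\top$. Then $\mathcal M_0(K)=K_{11}+2K_{12}+K_{22}-\log|K|$, and

$$\mathcal L(W;\Psi)-\log|\Psi\Psi^\top|=\mathrm{tr}[W\Psi^\top\Psi]-\log|W|.\tag{12}$$

The right side is even in $W_{12}$ exactly when the columns of $\Psi$ are orthogonal. Evenness is unaffected by additive constants, nonzero scale factors and diagonal rescalings $W\mapsto DWD$. None of these operations can therefore remove the dependence on $\Psi$.

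As $\Psi\to uv^\top$ with $\|u\|_2=1$, (12) tends to $v^\top Wv-\log|W|$. For $v=(1,-1)^\top$ this equals $\mathcal M_0(W)-4W_{12}$, which is not an affine function of $\mathcal M_0(W)$. So $D$ is needed in (8). For $v=(1,0)^\top$ the limit is even in $W_{12}$, whereas $\mathcal M_0(DWD)$ is not even for any invertible diagonal $D$. So (8) does not extend to every rank-one matrix.

## 5. DISCUSSION

The direct route from (W15) to (W16) has five steps:

1. Move Hadamard factors across traces to isolate $\Sigma_a$ and $\bar x$.
2. Solve a log-determinant minimization for $\Sigma_a$.
3. Extract $\bar B$ from the resulting Hadamard products and determinants.
4. Minimize a quadratic in $\bar x$ and apply the Woodbury identity.
5. Apply the determinant lemma to pass from dimension $m$ to dimension $n$.

Our proof replaces these with one variance computation and Bayes' rule. Its only minimization sets a divergence to zero, and the $n\times n$ matrix in the answer arises as the covariance of $y$. It also proves more, since (7) describes the cost away from the optimum.

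The comparison has limits. The text of Wipf (2016) available to us indicates the approach but does not contain the proofs, so the five steps are our reconstruction of that approach. We know of no other proof in the literature. Our claim of simplification concerns Proposition 2.2. The remaining proofs are included so that the whole analysis can be checked in one place, and they may overlap with the original ones.

## APPENDIX: PROOFS

**Proof of (3).** Apply $-2\log$ to Bayes' rule $p(y|x)p_K(x)=p_K(y)p_K(x|y)$ to get

$$\tfrac1\lambda\|y-\Phi x\|_2^2+x^\top Kx-\log|K|+n\log\lambda+m\log2\pi=\mathcal M(K)-2\log p_K(x|y).$$

Add $2\log q(x)$ to both sides and average over $q$, using $2\,\mathrm E_q\log q=-m-m\log2\pi-\log|\Sigma_x|$. ∎

**Proof of Proposition 2.1.** Under $q$, the law of $\gamma_i/\bar\gamma_i$ does not depend on $\bar\gamma_i$. So $\mathrm E\log\gamma_i$ and the entropy of $\gamma_i$ both equal $\log\bar\gamma_i$ up to constants. The cost is therefore, up to a constant,

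$$\mathcal R\big(q(x);\mathrm{diag}[\bar\gamma]\big)+2\sum_i\big(d\bar\gamma_i-(c-1)\log\bar\gamma_i-\log\bar\gamma_i\big).$$

Now apply (3). The divergence is nonnegative and vanishes exactly at (2). ∎

**Proof of Proposition 2.2.** Put $x=\bar b\odot a$ and write $b=\bar b\odot(\mathbf 1+\sqrt\lambda\,\xi)$. Then $x\sim\mathcal N(\bar x,\Sigma_x)$ and $\xi\sim\mathcal N(0,W)$ are independent, and

$$a\odot b=x+\sqrt\lambda\,x\odot\xi,\qquad|\Sigma_a||\Sigma_b|=\lambda^m|\Sigma_x||W|.$$

For fixed $x$,

$$\mathrm E_\xi\|\Phi(x\odot\xi)\|_2^2=\sum_{i,j}x_ix_jW_{ij}G_{ij}=x^\top Kx.$$

This is positive for $x\ne0$, because $\Phi\,\mathrm{diag}[x]\neq0$ and $\xi$ has a density. Thus $K\succ0$.

Since $\xi$ is centered, the cross term in the squared error averages to zero, and (5) becomes

$$\begin{aligned}
\mathcal L_0&=\mathrm E\!\left[\tfrac1\lambda\|y-\Phi x\|_2^2+x^\top Kx\right]-\log|\Sigma_x|-\log|W|-m\log\lambda\\
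&=\mathcal R\big(\mathcal N(\bar x,\Sigma_x);K\big)+\log\frac{|K|}{|W|}-m\log\lambda.
\end{aligned}$$

Inserting (3) gives (7). With $\bar b$ and $\Sigma_b$ fixed, $K$ is fixed, while the law of $x$ ranges over all nondegenerate Gaussians. These include $p_K(\cdot|y)$, so the minimum of the divergence is zero. ∎

**Proof of Proposition 2.3.** In both cases $W\odot G=\mathrm{diag}[\bar\gamma]$, so the first term of (6) is $\mathcal L(\bar\gamma)$. In (i) the second term is $\sum_i\log G_{ii}$. In (ii) it is $\log(\prod_iW_{ii}/|W|)$. Hadamard's inequality states that $|W|\le\prod_iW_{ii}$ for $W\succ0$, with equality exactly for diagonal $W$ (Horn & Johnson, 2013, Theorem 7.8.1). Finally, in both cases every positive $\bar\gamma$ arises from a diagonal $W$. ∎

**Proof of Proposition 2.4.** At $\lambda=0$ the replacement sends $y$ to $\Psi y$ and $S_K$ to $\Psi S_K\Psi^\top$. For every $K$ it therefore adds $\log|\Psi\Psi^\top|$ to $\mathcal M_0(K)$. This proves the claim for VB-GSM, and gives

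$$\mathcal L(W;\Psi)-\log|\Psi\Psi^\top|=\mathcal M_0(K_\Psi)+\log\frac{|K_\Psi|}{|W|},\qquad K_\Psi=W\odot(\Phi^\top\Psi^\top\Psi\Phi).$$

As $\Psi\to uv^\top$, we have $(\Psi\phi_i)^\top\Psi\phi_j\to D_{ii}D_{jj}$, so $K_\Psi\to DWD\succ0$. Continuity gives (8). The failure of invariance is shown by (12). ∎

**Proof of Proposition 2.5.** We may assume $\alpha\ge1$. Apply Jensen's inequality to the data term, and use $\mathrm{tr}\,\Sigma\ge\log|\Sigma|$ and the familiar bound $\bar a_i^2+\bar b_i^2\ge2|\bar x_i|$ (cf. Srebro et al., 2005). This gives

$$\lambda\mathcal L_\alpha\ge\|y-\Phi\bar x\|_2^2+2\lambda\alpha\|\bar x\|_1+\tau,$$

where $\tau=\lambda(\alpha\,\mathrm{tr}\,\Sigma_b-\log|\Sigma_b|)\ge\lambda(\alpha-1)\,\mathrm{tr}\,\Sigma_b\ge0$. The lower bound in (9) follows, uniformly in $\Sigma_b$. Moreover, (9) forces $\tau\to0$, hence $\Sigma_b\to0$, and hence $\lambda\log|\Sigma_b|\to0$.

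Conversely, assume these two conditions. Choose $\Sigma_a=\lambda I$, $\bar b_i=|\bar x_i|^{1/2}$ and $\bar a_i=\mathrm{sign}(\bar x_i)\bar b_i$. Then

$$\lambda\mathcal L_\alpha=\mathrm E\|y-\Phi(a\odot b)\|_2^2+\lambda\alpha\big(2\|\bar x\|_1+m\lambda+\mathrm{tr}\,\Sigma_b\big)-m\lambda\log\lambda-\lambda\log|\Sigma_b|.$$

The covariance of $a\odot b$ tends to zero, so this tends to the right side of (9). When the infimum includes $\Sigma_b$, take $\Sigma_b=\lambda I$ for the upper bound. ∎

**Proof of Proposition 3.1.** Put $U=(A-\bar A)\bar B^\top/\sqrt\lambda$ and $V=\bar A(B-\bar B)^\top/\sqrt\lambda$, so that

$$AB^\top=\bar X+\sqrt\lambda\,U+\sqrt\lambda\,V+\lambda\,U\bar X^{-1}V.$$

The rows of $U$ and the columns of $V$ are independent and centered. Their covariances are $P_i=\bar B\Sigma_{A_i}\bar B^\top/\lambda$ and $Q_j=\bar A\Sigma_{B_j}\bar A^\top/\lambda$, which range freely over positive definite matrices.

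Insert this expansion into (10). Each cross term in the squared error is linear in $U$ or linear in $V$, so it averages to zero. Rewriting the log-determinants in terms of $P_i$ and $Q_j$, and using $|\bar X\bar X^\top|=|\bar A\bar A^\top||\bar B\bar B^\top|$, we obtain

$$\mathcal L_0=\tfrac1\lambda\|y-\Phi\,\mathrm{vec}[\bar X]\|_2^2+p\log|\bar X\bar X^\top|-2p^2\log\lambda+J+\lambda N,$$

where

$$\begin{aligned}
J&=\sum_i\big(\mathrm{tr}[G_iP_i]-\log|P_i|\big)+\sum_j\big(\mathrm{tr}[H_jQ_j]-\log|Q_j|\big),\\
N&=\mathrm E\|\Phi\,\mathrm{vec}[U\bar X^{-1}V]\|_2^2\ge0.
\end{aligned}$$

Apply $t-\log t\ge1$ to the eigenvalues of $G_iP_i$ and $H_jQ_j$, all of which are positive. This gives $J\ge\kappa$, with equality at $P_i=G_i^{-1}$ and $Q_j=H_j^{-1}$. At that point $N$ has a finite value $N_0$ that does not depend on $\lambda$. Hence $\kappa\le\inf(J+\lambda N)\le\kappa+\lambda N_0$, which is (11). ∎
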